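# A Short Model-Theoretic Correctness Proof for Datalog-Based Module Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A module of an ontology $\mathcal T$ is a subset that has the same consequences as $\mathcal T$ over a given signature. Armas Romero, Kaminski, Cuenca Grau and Horrocks showed that datalog reasoning yields modules for five notions of consequence. They prove four cases by translating hyperresolution proofs into datalog proofs, and the fifth by a separate model construction. In this paper we obtain all five from one explicit model, defined on a Cartesian product and verified by a two-case check. The argument uses no Skolem functions, clause normal forms, completeness theorems or induction on derivations. It also shows that the modules are depleting and contain all justifications. Our assumptions are those of the original proofs: ontologies are constant-free sets of disjunctive existential rules with equality axiomatised, queries use the given signature, implications have distinct variables, and falsehood counts as a relevant fact.

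## 1 Introduction

Given an ontology $\mathcal T$ and a signature $\Sigma$, module extraction asks for a small subset $\mathcal M\subseteq\mathcal T$ that can stand in for $\mathcal T$ whenever only $\Sigma$ matters. An *inseparability relation* specifies what must be preserved. This may be the $\Sigma$-reducts of models, the answers to queries, or just the implications between predicates.

Locality-based modules (Cuenca Grau et al. 2008) meet the strongest of these requirements. Armas Romero et al. (2015), henceforth AKCH, introduced a method that can take advantage of weaker ones. They strengthen $\mathcal T$ to a datalog program, run it on a set of initial facts, and keep the rules that contribute to certain relevant facts. Their main result is that suitable choices give modules for implication, fact, query, model and classification inseparability (their Theorems 3, 5, 7, 9 and 13). These modules are also depleting and preserve justifications (their Theorems 15 and 17). The framework was developed further in (Armas Romero et al. 2016).

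The method is easy to state, but its correctness proof has several layers. The ontology is Skolemised and converted into clauses, and completeness of hyperresolution supplies a derivation of each consequence. An induction with a two-part invariant then maps this derivation to a family of datalog proofs. Existential queries need a further reduction using an auxiliary predicate and an auxiliary setting. Model inseparability and the corresponding depletingness claim each have their own model construction. We know of no earlier proof of the result that avoids the translation of derivations.

In this paper, we replace these steps with a single construction. It shows that, for each of the five relations $\equiv$ and the corresponding module $\mathcal M$,

$$\mathcal T'\;\equiv\;\mathcal T'\cap\mathcal M\qquad\text{for every }\mathcal T'\subseteq\mathcal T .$$

All seven theorems follow by taking $\mathcal T'$ to be $\mathcal T$, $\mathcal T\setminus\mathcal M$, or a justification. Like AKCH, we allow arbitrary constant-free disjunctive existential rules and axiomatise equality. We also make explicit three conventions used in their proofs: queries are over $\Sigma$, the variables of an implication are distinct, and $\bot$ is always relevant. Appendix C shows that the result fails if any of the three is dropped.

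The closest earlier argument is the proof of Theorem 9 in AKCH. Following the idea behind locality, it makes each *predicate* empty, makes it full, or leaves it unchanged. We borrow this three-way choice, but make it for each *ground fact* of the datalog program, and use a product domain so that existential witnesses are available. Products are a standard tool in the study of inseparability (Botoeva et al. 2016). Transferring models between a program and its relevant part is also familiar from magic sets for disjunctive datalog, where there are no existential quantifiers (Alviano et al. 2012). Tracking the facts used in datalog proofs underlies the relevance analyses of Zhou et al. (2014) and Benedikt, Motik and Tsamoura (2018). We do not rely on any result from these works.

Complete proofs are given in Appendices A and B.

## 2 Preliminaries

**Ontologies and Queries.** A *signature* is a set of predicates that includes the nullary predicate $\bot$, which is false in every interpretation. A *rule* is a function-free sentence

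$$\forall\mathbf x.\Big[\varphi(\mathbf x)\to\exists\mathbf y.\bigvee_{i=1}^n\psi_i(\mathbf x,\mathbf y)\Big],$$

where the *body* $\varphi$ and the $\psi_i$ are conjunctions of atoms, and each variable of $\mathbf x$ occurs in $\varphi$. We treat conjunctions as sets, and call the atoms of the $\psi_i$ *head atoms*. An empty head is written as the atom $\bot$, so $n\ge1$ always holds.

A *TBox* is a finite set of rules. Equality, if used, is an ordinary predicate whose axioms are among the rules. A *fact* is a function-free ground atom, and an *ABox* is a finite set of facts. A *Boolean positive existential query* (PEQ) is the existential closure of a formula built from function-free atoms with $\wedge$ and $\vee$.

Throughout, we fix a constant-free TBox $\mathcal T$ and a signature $\Sigma\subseteq\mathsf{Sig}(\mathcal T)$. Variables are renamed so that no two rules share an existential variable.

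**Datalog.** A *datalog rule* has a single head atom and no existential variables. Let $\mathcal P$ be a set of such rules and $\mathcal A$ an ABox. A *proof* of a fact $\gamma$ in $\mathcal P\cup\mathcal A$ is a finite tree labelled with facts, with $\gamma$ at the root, in which every node is of one of two kinds:

- a leaf labelled with a fact of $\mathcal A$; or
- an application of a rule of $\mathcal P$, where the node carries the head of a ground instance of the rule and its children carry the body atoms.

As in AKCH, proofs need not be minimal, and they treat $\bot$ like any other fact.

**Inseparability Relations.** An *implication* is a rule $A(\mathbf x)\to B(\mathbf x)$ or $A(\mathbf x)\to\bot$, where $\mathbf x$ is a tuple of distinct variables. For $\mathcal T_1,\mathcal T_2\subseteq\mathcal T$ we write:

- $\mathcal T_1\equiv^{\mathsf m}_\Sigma\mathcal T_2$ (*model* inseparability) if every model of either TBox has the same domain and the same $\Sigma$-relations as some model of the other;
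- $\mathcal T_1\equiv^{\mathsf q}_\Sigma\mathcal T_2$ (*query*) if $\mathcal T_1\cup\mathcal A$ and $\mathcal T_2\cup\mathcal A$ entail the same Boolean PEQs over $\Sigma$, for every $\Sigma$-ABox $\mathcal A$;
- $\mathcal T_1\equiv^{\mathsf f}_\Sigma\mathcal T_2$ (*fact*) if the same holds with $\Sigma$-facts in place of PEQs;
- $\mathcal T_1\equiv^{\mathsf i}_\Sigma\mathcal T_2$ (*implication*) if they entail the same implications over $\Sigma$;
- $\mathcal T_1\equiv^{\mathsf c}_\Sigma\mathcal T_2$ (*classification*) if they entail the same implications with body predicate in $\Sigma$ and head predicate in $\mathsf{Sig}(\mathcal T)$.

**Module Settings.** The next two definitions are due to AKCH.

**Definition 1.** A *module setting* is a triple $\chi=\langle\theta,\mathcal A_0,\mathcal A_r\rangle$. Here $\theta$ maps the existential variables of $\mathcal T$ to constants, $\mathcal A_0$ is a $\Sigma$-ABox of *initial* facts, and $\mathcal A_r$ is a $\mathsf{Sig}(\mathcal T)$-ABox of *relevant* facts.

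A rule $r\in\mathcal T$ with body $\varphi$ *generates* the datalog rule $\varphi\to\gamma\theta$ for each of its head atoms $\gamma$. The generated rules form the program $\mathcal P^\chi$. The *module* $\mathcal M^\chi$ consists of those $r\in\mathcal T$ that generate a rule applied in some proof of a relevant fact in $\mathcal P^\chi\cup\mathcal A_0$. ⋄

**Definition 2.** Take a constant $*$, a constant $c_y$ for each existential variable $y$, and a tuple $\mathbf c_A$ of constants matching the arity of each $A\in\Sigma$. All these constants are distinct. Let

$$\mathcal A_*=\{A(*,\dots,*)\mid A\in\Sigma\},\qquad \mathcal A_{\mathbf c}=\{A(\mathbf c_A)\mid A\in\Sigma\}.$$

The settings $\chi_z$ are given by the following table, in which $A$ and $B$ range over distinct predicates of equal arity.

| $z$ | $y\theta$ | $\mathcal A_0$ | $\mathcal A_r$ |
|---|---|---|---|
| $\mathsf i$ | $c_y$ | $\mathcal A_{\mathbf c}$ | $\bot$ and all $B(\mathbf c_A)$ with $A,B\in\Sigma$ |
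| $\mathsf f$ | $c_y$ | $\mathcal A_*$ | $\mathcal A_*$ |
| $\mathsf q$ | $c_y$ | $\mathcal A_*$ | all $\Sigma$-facts over $*$ and the $c_y$ |
| $\mathsf m$ | $*$ | $\mathcal A_*$ | $\mathcal A_*$ |
| $\mathsf c$ | $c_y$ | $\mathcal A_{\mathbf c}$ | $\bot$ and all $B(\mathbf c_A)$ with $A\in\Sigma$, $B\in\mathsf{Sig}(\mathcal T)$ |

⋄

Since $\bot\in\Sigma$, we have $\bot\in\mathcal A_r$ in every row. AKCH do not list $\bot$ when defining the relevant facts of $\chi_{\mathsf i}$ and $\chi_{\mathsf c}$, but their proofs assume that it is there.

## 3 Module Correctness via Model Lifting

In this section we describe how a model of a module is turned into a model of the whole ontology, and state the consequences.

### 3.1 Overview and Main Intuitions

Consider the following part of the running example of AKCH, with $\Sigma=\{A,D,R,\bot\}$:

$$\begin{aligned}
(r_1)\quad& A(x)\to\exists y_1.[R(x,y_1)\wedge B(y_1)]\\
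(r_2)\quad& A(x)\to\exists y_2.[R(x,y_2)\wedge C(y_2)]\\
(r_3)\quad& B(x)\wedge C(x)\to D(x).
\end{aligned}$$

The program of $\chi_{\mathsf q}$ derives the new facts $R(*,c_{y_1})$, $B(c_{y_1})$, $R(*,c_{y_2})$ and $C(c_{y_2})$. Rule $r_3$ never applies, and the module is $\{r_1,r_2\}$.

Let $\mathcal I$ be the model of this module with domain $\{a,b\}$ in which exactly $A(a)$, $R(a,b)$, $B(b)$ and $C(b)$ hold. It violates $r_3$ because it uses $b$ as the witness for both $y_1$ and $y_2$, whereas the program keeps these witnesses apart.

We can separate them by making one copy $(d,c)$ of each element $d$ for each constant $c$ of the setting. Every atom over the copies then projects both to an atom over $\mathcal I$ and to a datalog fact. The datalog fact determines what we do:

1. If it has no proof, we make the atom false.
2. If it has a proof but occurs in no proof of a relevant fact, we make the atom true.
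3. If it occurs in a proof of a relevant fact, we take the truth value from $\mathcal I$.

In the example, $A$ holds only of $(a,*)$, and $R$ links this element to every copy of $b$. The predicate $B$ becomes $\{a,b\}\times\{c_{y_1}\}$, the predicate $C$ becomes $\{a,b\}\times\{c_{y_2}\}$, and $D$ stays empty. All three rules now hold. Moreover, the first projection is a homomorphism to $\mathcal I$ on $\Sigma$, so no new $\Sigma$-query has become true.

### 3.2 The Notion of Lifting

Fix a setting $\chi=\langle\theta,\mathcal A_0,\mathcal A_r\rangle$ and a nonempty set $N$ of constants that includes those of $\chi$. Let $\mathcal H$ be the set of facts that have a proof in $\mathcal P^\chi\cup\mathcal A_0$. Let $\mathcal U\subseteq\mathcal H$ be the set of facts that occur in some proof of a relevant fact. By definition,

$$\mathcal A_0\subseteq\mathcal H\qquad\text{and}\qquad\mathcal H\cap\mathcal A_r\subseteq\mathcal U.\tag{1}$$

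We need just one further observation about datalog.

**Lemma 3.** *Let $r\in\mathcal T$ have body $\varphi$, and let $\tau$ map its universal variables to $N$ so that $\varphi\tau\subseteq\mathcal H$. Then, for each head atom $\gamma$ of $r$:*

- *(a) $\gamma\theta\tau\in\mathcal H$; and*
- *(b) if $\gamma\theta\tau\in\mathcal U$, then $r\in\mathcal M^\chi$ and $\varphi\tau\subseteq\mathcal U$.*

The three cases of Section 3.1 can be written as a single condition.

**Definition 4.** Let $\mathcal I$ be an interpretation, and let $\nu$ map all constants into $N$. The *lifting* $\mathcal J$ of $\mathcal I$ has domain $\Delta^{\mathcal I}\times N$ and interprets each constant $a$ as $(a^{\mathcal I},\nu(a))$. For each predicate $A$ of arity $k\ge0$,

$$\big((d_1,c_1),\dots,(d_k,c_k)\big)\in A^{\mathcal J}
\iff A(\mathbf c)\in\mathcal H\ \text{ and }\ \big(A(\mathbf c)\in\mathcal U\Rightarrow\mathbf d\in A^{\mathcal I}\big).\tag{2}$$

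We abbreviate the tuple on the left as $(\mathbf d,\mathbf c)$. ⋄

**Lemma 5.** *Suppose that $\bot\in\mathcal A_r$, $\mathcal T'\subseteq\mathcal T$ and $\mathcal I\models\mathcal T'\cap\mathcal M^\chi$. For every $\nu$, the lifting $\mathcal J$ of $\mathcal I$ has the following properties:*

- *(a) if $A(\mathbf c)\in\mathcal A_0$ and $\mathbf d\in A^{\mathcal I}$, then $(\mathbf d,\mathbf c)\in A^{\mathcal J}$;*
- *(b) if $A(\mathbf c)\in\mathcal A_r$ and $(\mathbf d,\mathbf c)\in A^{\mathcal J}$, then $\mathbf d\in A^{\mathcal I}$;*
- *(c) $\mathcal J\models\mathcal T'$.*

### 3.3 Correctness for each Inseparability Relation

Lemma 5 explains the two ABoxes of a setting. Initial facts carry truth from $\mathcal I$ to $\mathcal J$, and relevant facts carry it back. An entailment is therefore preserved when its premises map to initial facts and its conclusion maps to relevant facts. For $\chi_{\mathsf m}$ we can take $N=\{*\}$, so lifting does not even change the domain.

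**Theorem 6.** *Let $\mathcal T$ be a constant-free TBox, $\Sigma\subseteq\mathsf{Sig}(\mathcal T)$, and $\chi_z$ the setting of Definition 2 for $z\in\{\mathsf i,\mathsf f,\mathsf q,\mathsf m,\mathsf c\}$. Then*

$$\mathcal T'\equiv^z_\Sigma\mathcal T'\cap\mathcal M^{\chi_z}\qquad\text{for every }\mathcal T'\subseteq\mathcal T.$$

*In particular, $\mathcal T\equiv^z_\Sigma\mathcal M^{\chi_z}$.*

### 3.4 Depletingness and Justifications

The module $\mathcal M^{\chi_z}$ is *depleting* if $\mathcal T\setminus\mathcal M^{\chi_z}\equiv^z_\Sigma\emptyset$. A *justification* of a sentence $\alpha$ is an inclusion-minimal subset of $\mathcal T$ that entails $\alpha$. Because Theorem 6 covers all subsets of $\mathcal T$, neither notion requires a new construction.

**Corollary 7.** *Under the assumptions of Theorem 6, each $\mathcal M^{\chi_z}$ is depleting. It also contains every justification of $\alpha$ in each of the following cases:*

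- *$z=\mathsf m$ and $\alpha$ is a first-order sentence over $\Sigma$;*
- *$z=\mathsf q$ and $\alpha$ is a rule over $\Sigma$;*
- *$z=\mathsf f$ and $\alpha$ is a datalog rule over $\Sigma$;*
- *$z=\mathsf i$ and $\alpha$ is an implication over $\Sigma$;*
- *$z=\mathsf c$ and $\alpha$ is an implication with body predicate in $\Sigma$ and head predicate in $\mathsf{Sig}(\mathcal T)$.*

## 4 Conclusion and Future Work

We have derived correctness, depletingness and preservation of justifications for five kinds of datalog-based module from the single interpretation (2). Disjunction needs no special treatment, since the given model selects a disjunct whenever the choice matters.

The complexity, containment and optimality results of AKCH are separate statements, and we have not revisited them or the additional results of their journal article. It would be interesting to see whether lifting also shortens the correctness proofs of relevance analyses that handle equality without its full axiomatisation.

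## Appendix A. Lifting Models

**Proof of Lemma 3.** Choose a proof of each fact in $\varphi\tau$, and combine these proofs by applying the rule $\varphi\to\gamma\theta$. This gives a proof $\rho$ of $\gamma\theta\tau$, which shows (a).

If $\gamma\theta\tau\in\mathcal U$, it labels a node in a proof of a relevant fact. Replace the subtree at that node with $\rho$. The result is a proof of the same relevant fact. It applies a rule generated by $r$ and contains every fact of $\varphi\tau$, which shows (b). ∎

**Proof of Lemma 5.** Claims (a) and (b) follow directly from (1) and (2). Since $\bot\in\mathcal A_r$ and $\bot$ is false in $\mathcal I$, claim (b) shows that $\bot$ is false in $\mathcal J$, as required of an interpretation.

For (c), write an assignment of variables into $\Delta^{\mathcal I}\times N$ as a pair $(\pi,\tau)$ of assignments into the two factors. Let $r=\varphi\to\exists\mathbf y.\bigvee_i\psi_i$ be in $\mathcal T'$, and suppose that $(\pi,\tau)$ satisfies $\varphi$ in $\mathcal J$. By (2), $\varphi\tau\subseteq\mathcal H$. Extend $\tau$ to $\tau'$ by sending each $y\in\mathbf y$ to $y\theta$. By Lemma 3(a), $\gamma\tau'\in\mathcal H$ for every head atom $\gamma$. It remains to extend $\pi$ to $\mathbf y$.

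- *No head atom $\gamma$ has $\gamma\tau'\in\mathcal U$.* Take any extension $\pi'$ of $\pi$. By (2), the assignment $(\pi',\tau')$ satisfies every head atom in $\mathcal J$.
- *Some head atom $\gamma$ has $\gamma\tau'\in\mathcal U$.* By Lemma 3(b), $r\in\mathcal M^\chi$ and $\varphi\tau\subseteq\mathcal U$. The former gives $\mathcal I\models r$. The latter, with (2), shows that $\pi$ satisfies $\varphi$ in $\mathcal I$. Hence some extension $\pi'$ of $\pi$ satisfies some $\psi_i$ in $\mathcal I$. As $\psi_i\tau'\subseteq\mathcal H$, condition (2) shows that $(\pi',\tau')$ satisfies $\psi_i$ in $\mathcal J$.

In both cases the head of $r$ holds, so $\mathcal J\models r$. ∎

## Appendix B. Inseparability, Depletingness and Justifications

**Proof of Theorem 6.** Let $\mathcal S=\mathcal T'\cap\mathcal M^{\chi_z}$. Every model of $\mathcal T'$ is a model of $\mathcal S$, so in each case only one direction needs proof.

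*Case $z=\mathsf m$.* Let $\mathcal I\models\mathcal S$. Lift it with $N=\{*\}$, and identify $\Delta^{\mathcal I}\times\{*\}$ with $\Delta^{\mathcal I}$. For each $A\in\Sigma$, the fact $A(*,\dots,*)$ is both initial and relevant. By Lemma 5, the lifting agrees with $\mathcal I$ on $\Sigma$ and satisfies $\mathcal T'$.

*Cases $z=\mathsf f,\mathsf q$.* Suppose that $\mathcal T'\cup\mathcal A\models q$, where $\mathcal A$ is a $\Sigma$-ABox and $q$ is a fact or a Boolean PEQ over $\Sigma$, respectively. Let $\mathcal I\models\mathcal S\cup\mathcal A$. Lift it to $\mathcal J$, with $N$ consisting of $*$ and the $c_y$, and with $\nu$ sending every constant to $*$. Since $\mathcal A\nu\subseteq\mathcal A_0$, Lemma 5(a,c) gives $\mathcal J\models\mathcal T'\cup\mathcal A$. Hence $\mathcal J\models q$.

- For $z=\mathsf f$, the fact $q\nu$ is relevant, so $\mathcal I\models q$ by Lemma 5(b).
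- For $z=\mathsf q$, all $\Sigma$-facts over $N$ are relevant. By Lemma 5(b), the projection $(d,c)\mapsto d$ preserves all $\Sigma$-atoms, and it also preserves constants. It thus sends a satisfying assignment for the positive query $q$ in $\mathcal J$ to one in $\mathcal I$.

In both cases we conclude that $\mathcal S\cup\mathcal A\models q$.

*Cases $z=\mathsf i,\mathsf c$.* Suppose that $\mathcal T'$ entails an implication $A(\mathbf x)\to\beta(\mathbf x)$ of the appropriate kind. We may assume that its head differs from its body, since otherwise it is a tautology. Then $A(\mathbf c_A)$ is initial and $\beta(\mathbf c_A)$ is relevant.

Let $\mathcal I\models\mathcal S$ and $\mathbf d\in A^{\mathcal I}$, and let $\mathcal J$ be any lifting of $\mathcal I$. By Lemma 5(a), $(\mathbf d,\mathbf c_A)\in A^{\mathcal J}$. By (c), $\beta$ holds of $(\mathbf d,\mathbf c_A)$ in $\mathcal J$. By (b), $\beta$ holds of $\mathbf d$ in $\mathcal I$. Hence $\mathcal S$ entails the implication. ∎

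**Proof of Corollary 7.** Depletingness is Theorem 6 with $\mathcal T'=\mathcal T\setminus\mathcal M^{\chi_z}$.

Next, subsets of $\mathcal T$ related by $\equiv^z_\Sigma$ entail the same sentences of the kind listed for $z$. For $\mathsf i$ and $\mathsf c$ this is the definition. For $\mathsf m$, a model of one subset that falsifies $\alpha$ yields a model of the other with the same domain and $\Sigma$-relations. We can keep the interpretation of constants because $\mathcal T$ has none, so $\alpha$ remains false. For $\mathsf q$ and $\mathsf f$, replace the universal variables of $\alpha$ with distinct fresh constants. The body becomes a $\Sigma$-ABox $\mathcal A$, and the head becomes a Boolean PEQ or a fact $q$, respectively. A subset of $\mathcal T$ entails $\alpha$ exactly when it entails $q$ together with $\mathcal A$.

Now let $\mathcal T'$ be a justification of $\alpha$. By Theorem 6, $\mathcal T'\cap\mathcal M^{\chi_z}\models\alpha$. Minimality of $\mathcal T'$ gives $\mathcal T'\subseteq\mathcal M^{\chi_z}$. ∎

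## Appendix C. Conventions

The proofs above do not depend on this appendix. We first show that the three conventions taken from the proofs of AKCH are necessary.

- *Falsehood is relevant.* Let $\mathcal T=\{A(x)\to\bot,\ B(x)\to C(x)\}$ and $\Sigma=\{A,B,\bot\}$. If $\bot$ were not relevant in $\chi_{\mathsf i}$ and $\chi_{\mathsf c}$, both modules would omit the first rule and lose the consequence $A(x)\to B(x)$.
- *Implications have distinct variables.* For $\mathcal T=\{A(x,x)\to B(x,x)\}$ and $\Sigma=\{A,B,\bot\}$, both $\mathcal M^{\chi_{\mathsf i}}$ and $\mathcal M^{\chi_{\mathsf c}}$ are empty. They therefore do not entail the rule in $\mathcal T$.
- *Queries are over $\Sigma$.* For $\mathcal T=\{A(x)\to B(x)\}$ and $\Sigma=\{A,\bot\}$, the module $\mathcal M^{\chi_{\mathsf q}}$ is empty, although $\mathcal T\cup\{A(a)\}\models B(a)$.

The argument also accommodates two common variations in the treatment of special predicates.

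- *Built-in $\top$.* If rule bodies use a unary predicate $\top$ that denotes the whole domain, then datalog proofs may have $\top(c)$ as a leaf for any $c\in N$. Condition (2) makes $\top^{\mathcal J}$ the whole domain, and the proofs are unchanged.
- *Equality axioms in every subset.* Let $\mathcal E\subseteq\mathcal T$ be the equality axioms, and suppose that they are added to each subset under comparison. For $\mathcal M=\mathcal M^{\chi_z}$ we have
$$(\mathcal T'\cup\mathcal E)\cap\mathcal M\ \subseteq\ (\mathcal T'\cap\mathcal M)\cup\mathcal E\ \subseteq\ \mathcal T'\cup\mathcal E .$$
The outer TBoxes are inseparable by Theorem 6. By monotonicity, $(\mathcal T'\cap\mathcal M)\cup\mathcal E\equiv^z_\Sigma\mathcal T'\cup\mathcal E$.
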